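\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\muin}{\mu_{\mathrm{in}}}
\newcommand{\muout}{\mu_{\mathrm{out}}}

\title{Ties, Robustness, and the Exact Membership Privacy\\ of Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training fits each example at its worst perturbation. This paper shows that training creates \emph{ties} between worst perturbations, and that these ties determine how much the trained model reveals about membership in the training set. We split the Hessian $H$ of the adversarial risk into a smooth part and a part $K$ carried by ties. The \emph{tie intensity} $\kappa$ is the sum of the eigenvalues $\lambda_j$ of $H^{-1}K$. For a fixed nondegenerate model and $N$ examples, we prove that (1) the minimizer of the adversarial empirical risk is $(\varepsilon,\delta)$-membership private without added noise, where $\varepsilon=\tilde{\mathcal O}(N^{-1/2})$ and the smallest valid $\delta$ is $(\kappa+o(1))/N$; and (2) a test with no false positives identifies at least $\sum_j\min\{\lambda_j,1\}-o(1)$ training examples on average. Neither result needs convexity. For convex losses the two constants agree, so testing for a tie is an asymptotically optimal attack. In contrast, ordinary training with a smooth loss has $\delta$ smaller than every power of $1/N$. For regression networks and small attack radii, $\kappa$ scales as the radius times the number of parameters.
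\end{abstract}

\textbf{Keywords:} adversarial training, membership inference, privacy preservation, non-smooth optimization.

\section{Introduction}

Adversarial training \cite{madry} learns a parameter $\hat\theta\in\R^p$ by solving
\begin{equation*}
\min_\theta\ \frac1N\sum_{i=1}^N\ \max_{u\in\mathcal U}\ \ell\big(h_\theta(x_i+u),y_i\big),
\end{equation*}
where $\mathcal U$ is the set of allowed perturbations. The choice $\mathcal U=\{0\}$ gives empirical risk minimization (ERM).

He, Fu, Wang, and Tao \cite{he} bound the privacy loss of this procedure, assuming that the mini-batch gradient has Laplace noise. They obtain $(\varepsilon,\delta'/N)$-differential privacy. Robustness multiplies their $\varepsilon$ by a ratio of gradient norms, the robustified intensity, while $\delta'$ is a free constant. Their analysis of the empirical robustified intensity treats the worst perturbation as a continuous function of the example. This is valid wherever the maximizer is unique, and a random example typically has a unique maximizer.

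A training example, however, is not independent of the trained model. We therefore ask: \emph{does training move examples onto the set where the worst perturbation jumps, and how much of the privacy loss does this account for?} Our answer is the following.
\begin{quote}
\emph{The constant $\delta'$ has an exact value. It is the share of the curvature of the adversarial risk that comes from ties, summed over the directions of the parameter space.}
\end{quote}

The first question is \emph{how to measure ties}. The Hessian of the adversarial risk has the form $H=H_0+K$. Here $H_0$ is the average of the Hessians of individual examples, and $K\succeq0$ collects the jumps of their gradients. We define the \emph{tie intensity} as $\kappa=\tr(H^{-1}K)=\sum_j\lambda_j$.

We then study the best possible membership inference attack on $\hat\theta$. For $\varepsilon$ between $\log^4N/\sqrt N$ and $\log^{-6}N$, we prove that the smallest valid $\delta$ is $(\kappa+o(1))/N$. The upper bound covers all attacks and makes no assumption on gradient noise. For ERM with a smooth loss, the same proof gives a $\delta$ that decays faster than any power of $1/N$.

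We also prove that part of the leakage survives at every $\varepsilon$. On average, at least $\sum_j\min\{\lambda_j,1\}-o(1)$ training examples are tied exactly. A fresh example is tied with probability zero, so a tie certifies membership. When $H_0\succeq0$, these certificates account for all of $\kappa$. Otherwise, the empirical risk is non-convex at scale $1/N$, and $\kappa$ can be arbitrarily larger than the number of certificates.

Section \ref{sec:background} reviews related work, and Section \ref{sec:notations} fixes notation. Section \ref{sec:measure} defines the tie intensity. Section \ref{sec:privacy} states the privacy results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\textbf{Robustness-privacy relationship.} Song \emph{et al.} \cite{song} show experimentally that robust models are more vulnerable to membership inference. Hayes \cite{hayes} computes the gap between training and test loss in a Gaussian linear model, and finds that robustness can raise or lower it. Ghazi \emph{et al.} \cite{ghazi} prove that learning halfspaces both privately and robustly needs more data than either task alone. These works and \cite{he} do not determine the performance of the best attack on an adversarially trained model. To our knowledge, the matching bounds below are new even for linear regression.

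\textbf{Membership inference.} We use the membership experiment of Yeom \emph{et al.} \cite{yeom}. Carlini \emph{et al.} \cite{carlini} argue that attacks should be judged at low false positive rates, which is where ties matter. Smorodinsky \emph{et al.} \cite{smorodinsky} also derive an attack from optimality conditions: in high dimension, nearly orthogonal training examples lie on the margin of a two-layer ReLU network. We work in the opposite regime $N\gg p$, where the model does not interpolate.

\textbf{Privacy without added noise.} The idea that randomness in the data can replace added noise appears in noiseless privacy \cite{bhaskar} and coupled-worlds privacy \cite{bassily}. Leemann \emph{et al.} \cite{leemann} apply it to averages of gradients in stochastic gradient descent (SGD). Our statistic is the global minimizer of a non-smooth, non-convex function, and we need to control its law with error $o(1/N)$.

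\textbf{Objective perturbation.} Chaudhuri \emph{et al.} \cite{chaudhuri} add a random linear term to a smooth convex objective and prove privacy by a change of variables. They note that the argument needs a differentiable loss. Neel \emph{et al.} \cite{neel} treat non-convex objectives using a discrete domain or further noise. Our Lemma \ref{lem:compare} builds on the change of variables of \cite{chaudhuri}. It handles non-convexity by a contact-set argument of the kind used in Jensen's lemma \cite{crandall}.

\textbf{Non-smooth estimators.} Quantile regression fits $p$ observations exactly \cite{koenker}. Knight \cite{knight} finds the limit law of their covariates, and Li \emph{et al.} \cite{li} identify the number of exact fits in kernel quantile regression with its degrees of freedom. These convex results are the closest precedents for our count of ties. Ribeiro \emph{et al.} \cite{ribeiro} show that adversarial linear regression interpolates when $p>N$ and the radius is small.

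\section{Notations}\label{sec:notations}

Examples $z=(x,y)$ lie in $\R^d$, or in finitely many copies of $\R^d$ when labels are discrete. Their law $P$ has a compactly supported $C^2$ density $q$. The parameter set $\Theta\subset\R^p$ and the perturbation set $\mathcal U$ are compact. The model and the loss are smooth, and the loss may include weight decay. For a sample $S$, define
\begin{equation*}
f(\theta,z)=\max_{u\in\mathcal U}\ell(h_\theta(x+u),y),\qquad F_S(\theta)=\sum_{z\in S}f(\theta,z),\qquad \mathcal R(\theta)=\E f(\theta,z).
\end{equation*}
We suppose that $\mathcal R$ has a unique minimizer $\theta^*$, which is interior to $\Theta$. For a network with symmetries, take $\Theta$ to be a neighborhood of one minimizer. Let $\hat\theta$ be a minimizer of $F_S$, chosen measurably and without regard to the order of $S$. All limits are taken as $N\to\infty$ with the model and $P$ fixed.

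The symbol $\nabla$ refers to $\theta$ unless indicated otherwise. We write $|\cdot|$ for Euclidean and operator norms, $A[u]=u^\top Au$, and $L=\log N$. A quantity is \emph{negligible}, written $\negl$, if it is $\mathcal O(N^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

Let $\mathcal A$ be a learning algorithm and $S\sim P^N$. Write $\muin$ for the law of $(\mathcal A(S),z)$ when $z$ is a uniformly chosen member of $S$, and $\muout$ for this law when $z\sim P$ is fresh. The algorithm is \emph{$(\varepsilon,\delta)$-membership private} if, for every event $A$,
\begin{equation*}
\muin(A)\le e^\varepsilon\muout(A)+\delta\qquad\text{and}\qquad\muout(A)\le e^\varepsilon\muin(A)+\delta .
\end{equation*}
For an attack that accepts on $A$, the numbers $\muin(A)$ and $\muout(A)$ are its true and false positive rates. Differential privacy implies membership privacy with the same parameters. We write $\delta_N(\varepsilon)$ for the smallest valid $\delta$ when $\mathcal A(S)=\hat\theta$.

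\section{Measurement of ties}\label{sec:measure}

\subsection{Tie intensity}

We assume that the inner maximum has finitely many competing branches in general position.

\begin{assumption}\label{as:branch}
Near $\{\theta^*\}\times\operatorname{supp}P$, we have $f=\max_{j\le J}f_j$ with smooth $f_j$. Call a branch \emph{active} where $f_j=f$. At each $z\in\operatorname{supp}P$, the vectors $\nabla_zf_j(\theta^*,z)$ of the active branches are distinct, and no three lie on a line.
\end{assumption}

Let $\gamma(\theta,z)$ be the gap between the two largest branches, with $\gamma=\infty$ if $J=1$. The example $z$ is \emph{tied} at $\theta$ if $\gamma(\theta,z)=0$. For $i<j$, let $g_{ij}=f_i-f_j$, and let $\Gamma_{ij}\subset\operatorname{supp}P$ be the set where both branches are active at $\theta^*$. With $ds$ denoting surface measure, put
\begin{gather*}
a_{ij}(s)=\nabla g_{ij}(\theta^*,s),\qquad \nu_{ij}(ds)=\frac{q(s)\,ds}{|\nabla_zg_{ij}(\theta^*,s)|},\\
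H_0=\E\nabla^2f(\theta^*,z),\qquad K=\sum_{i<j}\int_{\Gamma_{ij}}a_{ij}a_{ij}^\top\,d\nu_{ij},\qquad H=H_0+K .
\end{gather*}

\begin{lemma}[Curvature decomposition]\label{lem:hessian}
Under Assumption \ref{as:branch}, as $\theta,\theta'\to\theta^*$,
\begin{equation*}
\nabla\mathcal R(\theta')-\nabla\mathcal R(\theta)=H(\theta'-\theta)+o(|\theta'-\theta|).
\end{equation*}
\end{lemma}

Let $Z_1$ be the open set where $q>0$ and only one branch is active at $\theta^*$. The next assumption says that the minimum is nondegenerate and that the loss varies enough with the data.

\begin{assumption}\label{as:nondeg}
(a) $H\succ0$. (b) Suppose $u\in\R^p$ and $Q\succeq0$ are not both zero, and
\begin{equation}\label{eq:rich}
z\mapsto u\cdot\nabla f(\theta^*,z)+\tr\big(Q\nabla^2f(\theta^*,z)\big)
\end{equation}
is locally constant on $Z_1$. Then $\tr(QH_0)>0$.
\end{assumption}

\begin{definition}[Tie intensity]
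Let $\lambda_1,\dots,\lambda_p\ge0$ be the eigenvalues of $H^{-1}K$. The tie intensity and the truncated tie intensity are
\begin{equation*}
\kappa=\sum_{j=1}^p\lambda_j,\qquad \kappa_0=\sum_{j=1}^p\min\{\lambda_j,1\}.
\end{equation*}
\end{definition}

Both are positive exactly when $K\ne0$. They are equal exactly when $H_0\succeq0$, which holds for every loss that is convex in $\theta$.

\subsection{When do the assumptions hold?}\label{sec:when}

If $\mathcal U$ is finite, any smooth network has the branches $f_j=\ell(h_\theta(x+u_j),y)$. This covers attacks on quantized images. It also covers the whole $L_\infty$ ball when the loss is convex in $x$, since the corners then suffice. General position is a regular-value condition: by Sard's theorem, it holds at a given parameter after adding almost any constants to the branches.

Suppose in addition that the first layer is affine with a separate trainable bias for each unit. Two branches with different input gradients then have different bias gradients. Hence $\kappa>0$ as soon as exactly two branches are active at some point where $q>0$.

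If $H_0\succ0$, Assumption \ref{as:nondeg}(b) only asks that no nonzero linear functional of the gradient be locally constant. For the square loss it holds whatever the sign of $H_0$. Indeed, let $f_j=\frac12(y-h_j(\theta,x))^2$, and suppose $\E[\nabla h_j\nabla h_j^\top]\succ0$, where $j$ is the active branch. The function \eqref{eq:rich} equals
\begin{equation*}
Q[\nabla h_j]-(y-h_j)\big(u\cdot\nabla h_j+\tr(Q\nabla^2h_j)\big).
\end{equation*}
If it is locally constant, the last bracket vanishes. This forces $Q\ne0$. Taking expectations and using $\nabla\mathcal R(\theta^*)=0$ gives $\tr(QH_0)=\E Q[\nabla h_j]>0$.

\subsection{How large is the tie intensity?}

\begin{proposition}[Regression networks]\label{prop:reg}
Let $y=h_{\theta_0}(x)+e$, where $x$ and $e$ are independent with compactly supported $C^2$ densities, $\E e=0$, and the density of $e$ satisfies $q_e(0)>0$. Suppose that $\theta_0$ is interior and is the only parameter in $\Theta$ giving this regression function. Suppose also that $\Sigma=\E[\nabla h\nabla h^\top]\succ0$ and that $\nabla_xh\neq0$ on the support, with derivatives taken at $\theta_0$. Use the square loss and the Euclidean ball of radius $\rho$. For all small $\rho>0$, the assumptions hold, $H_0\succ0$, and
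\begin{equation*}
\kappa=2\rho\,q_e(0)\,\E\big[|\nabla_xh|\ \nabla h^\top\Sigma^{-1}\nabla h\big]+o(\rho).
\end{equation*}
\end{proposition}

Since $\E[\nabla h^\top\Sigma^{-1}\nabla h]=p$, the expectation lies between $p\min|\nabla_xh|$ and $p\max|\nabla_xh|$. For linear regression, $\kappa=2\rho p|\theta_0|q_e(0)+o(\rho)$.

\begin{remark}\label{rem:cos}
Eigenvalues above one do occur. Take $p=1$, $h_\theta(x)=\theta+x\cos(\beta\theta)$, $\mathcal U=[-\rho,\rho]$, and the loss $\frac12(y-h)^2$. Let $y=x+e$, with $x,e$ as above and $e$ symmetric. At the critical point $\theta^*=0$,
\begin{equation*}
H_0=1-\rho\beta^2(\E|e|+\rho),\qquad K=2\rho\,q_e(0).
\end{equation*}
The assumptions hold on a small interval $\Theta$ as long as $H_0+K>0$. As $\beta$ increases within this range, $\kappa=K/(H_0+K)$ tends to infinity.
\end{remark}

\section{Privacy-robustness trade-off}\label{sec:privacy}

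Assumptions \ref{as:branch} and \ref{as:nondeg} are in force from now on. Let $\Theta_0$ be a sufficiently small fixed ball around $\theta^*$.

\subsection{How much does adversarial training leak?}

\begin{theorem}[Exact membership privacy]\label{thm:privacy}
If $\log^4N/\sqrt N\le\varepsilon_N\le\log^{-6}N$, then
\begin{equation*}
\delta_N(\varepsilon_N)=\frac{\kappa+o(1)}{N}.
\end{equation*}
In particular, $\delta_N(\varepsilon)\le(\kappa+o(1))/N$ uniformly over all $\varepsilon\ge\log^4N/\sqrt N$.
\end{theorem}

The \emph{tie test} accepts $(\theta,z)$ if $\theta\in\Theta_0$ and $z$ is tied at $\theta$. The first condition holds w.o.p.\ for $\hat\theta$. The second needs no knowledge of $P$ or of the other examples.

\begin{theorem}[Membership certificates]\label{thm:ties}
The tie test has false positive rate zero. The number $X_N$ of training examples that it accepts satisfies $X_N\le p$ almost surely, and
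\begin{equation*}
\liminf_{N\to\infty}\E X_N\ge\kappa_0 .
\end{equation*}
Consequently, $\delta_N(\varepsilon)\ge(\kappa_0-o(1))/N$ uniformly over all $\varepsilon\ge0$.
\end{theorem}

Since $\E X_N\le N\delta_N(\varepsilon)$, the two theorems immediately give the following.

\begin{corollary}[Optimality of the tie test]
If $H_0\succeq0$, then $\E X_N\to\kappa$, and $N\delta_N(\varepsilon)\to\kappa$ uniformly over all $\varepsilon\ge\log^4N/\sqrt N$.
\end{corollary}

For ordinary training, the proof gives more than $\kappa=0$.

\begin{corollary}[ERM]\label{cor:erm}
If $\mathcal U=\{0\}$, then $\delta_N(\log^4N/\sqrt N)$ is negligible.
\end{corollary}

The lower bound does not require an exact minimizer.

\begin{corollary}[Approximate minimizers]\label{cor:approx}
Suppose a possibly randomized algorithm satisfies $N|\mathcal A(S)-\hat\theta|\to0$ in probability. If it is $(\varepsilon,\delta'/N)$-membership private for all large $N$, with $\varepsilon$ and $\delta'$ fixed, then $\delta'\ge\kappa_0$.
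\end{corollary}

\begin{remark}
In Proposition \ref{prop:reg}, the ratio of the largest gradient norms at the adversarial and ordinary population minimizers tends to one as $\rho\to0$. Yet every small $\rho>0$ raises $\delta$ from negligible to order $1/N$, and no increase of $\varepsilon$ undoes this. There is no conflict with \cite{he}, whose $\varepsilon$ grows with the square root of the number of SGD steps and so says nothing about the limit of training.
\end{remark}

\begin{remark}
If $\kappa>p$, as can happen in Remark \ref{rem:cos}, exact ties cannot account for all the leakage. The proof shows that the remainder comes from examples whose gap is positive but at most $2\log^5N/N$.
\end{remark}

\subsection{Proof skeleton}

We write the sample as a base sample that has been moved by a small Laplace vector. This vector tilts the empirical risk as in objective perturbation. A second small motion adds enough curvature to keep a global minimizer in place. Together they hide any smooth function added to the objective (Lemma \ref{lem:compare}).

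The loss of one example is a maximum of smooth functions. It follows that $\muin$ essentially dominates $\muout$, and that the two essentially agree outside a thin band around the ties. Hence $\delta$ is the excess mass of the band. An example with gradient $b$ moves the minimizer by $-H^{-1}b/N$ on average (Lemma \ref{lem:influence}). The gradient jumps by $a_{ij}$ across the band, so the excess mass is $N^{-1}\sum_{i<j}\int H^{-1}[a_{ij}]\,d\nu_{ij}=\kappa/N$.

For Theorem \ref{thm:ties}, observe that $k$ ties leave $p-k$ directions in which the curvature is only about $NH_0$. The average response to a tilt is governed by $NH$. This limits the number of such directions.

\section{Proofs}\label{sec:proofs}

Constants $C$ may depend on the model and on $P$, but not on $N$, which is taken to be large. The subdifferential $\partial F_S$ is the sum, over the examples, of the convex hulls of the active gradients.

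\subsection{Proof of Lemma \ref{lem:hessian}}

By Assumption \ref{as:branch}, one difference of branches can serve as a local coordinate at a tie, and two can at a triple tie. Compactness gives, for $\theta\in\Theta_0$ and $t\ge0$,
\begin{equation}\label{eq:tube}
P(\gamma(\theta,z)\le t)\le Ct,\qquad P(\text{three branches are within $t$ of }f(\theta,z))\le Ct^2 .
\end{equation}
Fix $i<j$ and drop these indices. For $\theta$ near $\theta^*$, a point $z$ near $\Gamma$ is determined by $t=g(\theta,z)$ and by its nearest point $s$ on the hypersurface $\{g(\theta^*,\cdot)=0\}$. In these coordinates,
\begin{equation}\label{eq:coord}
|z-s|\le C(|\theta-\theta^*|+|t|),\qquad P(dz)=\nu(ds)\,dt+\mathcal O(|\theta-\theta^*|+|t|)\,ds\,dt .
\end{equation}
Also, the points $s$ at which the best remaining branch is within $\eta$ of $f_i(\theta^*,s)$ have surface measure $\mathcal O(\eta)$.

Put $u=\theta'-\theta$. Ties have probability zero, so $\nabla\mathcal R=\E\nabla f$. Examples with $\gamma(\theta,z)>C|u|$ keep their active branch, and contribute $H_0u+o(|u|)$ to the increment. Examples with three branches within $C|u|$ of the maximum contribute $\mathcal O(|u|^2)$.

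For each remaining example, the gradient changes by $\mathcal O(|u|)$, plus a jump if $g$ changes sign. The jump is $a+o(1)$ if $g$ becomes positive and $-a+o(1)$ if it becomes negative. Since $g$ changes by $a\cdot u+o(|u|)$, integrating the jump over $t$ gives $a(a\cdot u)+o(|u|)$. Integrating over $s$ and summing over pairs gives $Ku+o(|u|)$. \qed

\subsection{Localizing the minimizer}

Let $\Theta_N$ be the closed ball of radius $L^3/\sqrt N$ around $\theta^*$. Write $\theta_\varphi$ for any minimizer of $F_S+\varphi$ over $\Theta_N$, and $\theta_\xi$ when $\varphi(\theta)=\xi\cdot\theta$. Until Section \ref{sec:mainproof}, the sample $S$ may have either $N-1$ or $N$ examples. The first lemma is a Bahadur-type estimate \cite{bahadur}.

\begin{lemma}\label{lem:local}
Fix $C_0$. The following holds w.o.p. All minimizers of $F_S$ over $\Theta$ lie in $\Theta_N$. Moreover, whenever $|\xi_k|\le\sqrt N$ and $\varphi_k-\xi_k\cdot\theta$ is $C_0$-Lipschitz on $\Theta_N$ for $k=1,2$, the points $\theta_{\varphi_k}$ are interior to $\Theta_N$ and, uniformly,
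\begin{equation}\label{eq:local}
N(\theta_{\varphi_1}-\theta_{\varphi_2})=-H^{-1}(\xi_1-\xi_2)+o(|\xi_1-\xi_2|)+\mathcal O(L^2).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta>0$ and a ball around $\theta^*$ on which the error in Lemma \ref{lem:hessian} is at most $\eta|\theta-\theta'|/2$. We claim that w.o.p., for all $\theta,\theta'$ in this ball, $v\in\partial F_S(\theta)$, and $v'\in\partial F_S(\theta')$,
\begin{equation}\label{eq:bahadur}
|v-v'-NH(\theta-\theta')|\le\eta N|\theta-\theta'|+CL^2 .
\end{equation}
By \eqref{eq:tube}, the bounded vector $\nabla f(\theta,z)-\nabla f(\theta',z)$ has second moment at most $C|\theta-\theta'|$. Bernstein's inequality gives \eqref{eq:bahadur} for a fixed pair, with failure probability at most $Ce^{-c_\eta L^2}$. A union bound extends this to a $1/N$-net. Within distance $1/N$ of a net point $\theta$, subgradients differ from $\nabla F_S(\theta)$ by at most
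\begin{equation*}
C+C\,\#\{z\in S:\gamma(\theta,z)\le C/N\}.
\end{equation*}
This count is binomial with bounded mean, so it is at most $L^2$ w.o.p. The claim follows.

By Hoeffding's inequality and a net of $\Theta$, w.o.p.\ all global minimizers lie inside the fixed ball, and $|\nabla F_S(\theta^*)|\le\sqrt NL$. For small $\eta$, \eqref{eq:bahadur} then places these minimizers within $CL/\sqrt N$ of $\theta^*$. It also shows that $F_S+\varphi_k$ increases radially near the boundary of $\Theta_N$. Thus $\theta_{\varphi_k}$ is interior, and $\partial F_S(\theta_{\varphi_k})$ contains a point within $C_0$ of $-\xi_k$. Insert these two points in \eqref{eq:bahadur}, and let $\eta\to0$ sufficiently slowly.
\end{proof}

From now on we take $\hat\theta$ to minimize over $\Theta_N$. This changes all probabilities negligibly.

\subsection{Extracting noise from the sample}

For a smooth vector field $V$ with compact support in $Z_1$, write $\partial_V=V\cdot\nabla_z$. Consider the convex cone of pairs
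\begin{equation*}
\big(\E\,\partial_V\nabla f(\theta^*,z),\ \ \E\,\partial_V\nabla^2f(\theta^*,z)+\sigma H_0-Q'\big),\qquad\sigma\ge0,\quad Q'\succeq0 .
\end{equation*}
This cone contains every pair of a vector and a symmetric matrix. Otherwise, some nonzero functional $(u,Q)$ would be nonpositive on it. Then $Q\succeq0$, $\tr(QH_0)\le0$, and \eqref{eq:rich} would be locally constant on $Z_1$, contradicting Assumption \ref{as:nondeg}(b). Hence there are fields $V_0,\dots,V_p$ and a number $\sigma\ge0$ such that, at $\theta^*$,
\begin{equation}\label{eq:fields}
\E\,\partial_{V_k}\nabla f=e_k\ \ (k\ge1),\qquad\E\,\partial_{V_0}\nabla f=0,\qquad H_1:=\E\,\partial_{V_0}\nabla^2f\succeq I-\sigma H_0 ,
\end{equation}
where $e_1,\dots,e_p$ is the standard basis.

Put $r=L^2/\sqrt N$. For $c\in\R^p$ with $|c|\le r$, and a constant $\Lambda$ chosen later, define
\begin{equation*}
T_cz=z+\sum_{k=1}^pc_kV_k(z),\qquad T^+z=z+\frac{\Lambda}{N}V_0(z).
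\end{equation*}
These are diffeomorphisms, and they act on samples pointwise. They move only points in a compact subset of $Z_1$, near which $f$ is smooth.

Call a sample \emph{regular} if it has the following two properties.
\begin{itemize}
\item[(R1)] For $0\le k\le p$, the sample sums of $\partial_{V_k}\nabla f(\theta^*,z)$, $\partial_{V_k}\nabla^2f(\theta^*,z)$, and $\operatorname{div}(qV_k)/q$ are within $\sqrt NL^3$ of $N$ times their means under $P$.
\item[(R2)] For every $\theta\in\Theta_N$ and every choice of active branches $j_i$, we have $|\sum_i\nabla^2f_{j_i}(\theta,z_i)-NH_0|\le N^{3/4}$.
\end{itemize}
By Hoeffding's inequality, (R1) holds w.o.p.\ with the smaller tolerance $\sqrt NL$. By \eqref{eq:tube}, w.o.p.\ only $\mathcal O(\sqrt NL^3)$ examples can change branch within $\Theta_N$, so (R2) holds with a tolerance of that order. Applying $T_c^{-1}$ changes each sum by at most $CNr=C\sqrt NL^2$. Thus, w.o.p., all the samples $T_c^{-1}S$ with $|c|\le r$ are regular.

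The law of $T_c^{-1}S$ has density $e^{\mathcal L_S(c)}$ with respect to the law of $S$, where
\begin{equation*}
\mathcal L_S(c)=\sum_{z\in S}\log\frac{q(T_cz)\det DT_c(z)}{q(z)} .
\end{equation*}
The derivative of a summand in $c_k$ at zero is $\operatorname{div}(qV_k)/q$, which has mean zero. The second derivatives are bounded. So for regular $S$,
\begin{equation}\label{eq:score}
|\nabla_c\mathcal L_S(c)|\le C\sqrt NL^3\qquad(|c|\le r).
\end{equation}
For any event $A$, we have $\Prob(S\in A)=\E[e^{\mathcal L_S(c)}\mathbf 1\{T_cS\in A\}]$. Therefore
\begin{equation}\label{eq:transport}
\Prob(T_cS\in A)\le e^{C\sqrt NL^3|c|}\,\Prob(S\in A)+\negl .
\end{equation}
The same holds for $T^+$, with $\Lambda/N$ in place of $|c|$.

For a regular sample, $G(\theta,c)=F_{T_cS}(\theta)-F_S(\theta)$ is smooth, and its derivatives up to order three are $\mathcal O(N)$. Subscripts will denote derivatives. By (R1) and \eqref{eq:fields},
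\begin{equation}\label{eq:twist}
G_{\theta c}=N\big(I+\mathcal O(L^3/\sqrt N)\big)\qquad(\theta\in\Theta_N,\ |c|\le r).
\end{equation}
Thus $T_c$ acts approximately as a tilt by $Nc$. The minimizer may jump as $c$ varies, but it has a derivative almost everywhere. Put $H_\pm=H_0\pm3N^{-1/4}I$.

\begin{lemma}\label{lem:envelope}
Let $S$ be regular, and let $\varphi$ have $C^2$ norm at most $C_0$ on $\Theta_N$. Put $U(\theta,c)=F_{T_cS}(\theta)+\varphi(\theta)$ and $W(c)=\min_{\Theta_N}U(\cdot,c)$. For almost every $|c|<r$, the minimizer $\theta(c)$ is unique, every selection of minimizers is differentiable at $c$, and $W$ has a second-order expansion at $c$. There is a symmetric $B\succeq0$ such that
\begin{equation*}
D\theta=-BG_{\theta c},\qquad D^2W=G_{cc}-G_{\theta c}^\top BG_{\theta c},\qquad NB^{1/2}H_-B^{1/2}\preceq I .
\end{equation*}
\end{lemma}

\begin{proof}
The function $W$ is semiconcave, and $G_c(\theta,c)$ is a supergradient for every minimizer $\theta$. We use Alexandrov's theorem \cite[Theorem 14.25]{villani}: at almost every $c$, a semiconcave function has a second-order expansion, and every supergradient at $c+e$ equals $DW(c)+D^2W(c)e+o(|e|)$.

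By \eqref{eq:twist}, the map $\theta\mapsto G_c(\theta,c)$ has a smooth inverse. So $\theta(c)$ is unique and differentiable at such $c$, and $D^2W=G_{cc}+G_{\theta c}^\top D\theta$. The inequality $W(c+e)\le U(\theta(c),c+e)$ gives $D^2W\preceq G_{cc}$. This defines $B\succeq0$ and proves both identities.

At each $\theta$, the function $U(\cdot,c)$ is touched from below by $\varphi$ plus a sum of active branches. By (R2),
\begin{equation}\label{eq:semiconvex}
U(\theta,c)-\tfrac N2H_-[\theta]\quad\text{is convex on }\Theta_N .
\end{equation}
Let $\theta$ and $\tilde\theta$ be minimizers at $c$ and $c+e$. By \eqref{eq:semiconvex}, both $U(\tilde\theta,c)-U(\theta,c)$ and $U(\theta,c+e)-U(\tilde\theta,c+e)$ are at least $\frac N2H_-[\tilde\theta-\theta]$. Their sum is $-(\tilde\theta-\theta)^\top G_{\theta c}e+o(|e|^2)$. Letting $e\to0$ gives $B\succeq NBH_-B$, which is the last claim.
\end{proof}

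\begin{lemma}[Smooth terms are hidden]\label{lem:compare}
Let $\varphi_0,\varphi_1$ be deterministic with $C^2$ norms at most $C_0$ on $\Theta_N$. Then each $\theta_{\varphi_k}$ is unique w.o.p. With $\varepsilon_0=CL^3/\sqrt N$, uniformly over $\varphi_0,\varphi_1$ and Borel sets $A$,
\begin{equation*}
\Prob(\theta_{\varphi_0}\in A)\le e^{\varepsilon_0}\,\Prob(\theta_{\varphi_1}\in A)+\negl .
\end{equation*}
\end{lemma}

\begin{proof}
Draw $c$ independently of $S$, with density proportional to $e^{-\sqrt N|c|}$ on $\{|c|<r\}$. Put $S^\circ=T_c^{-1}S$. W.o.p., $S^\circ$ is regular and $|c|\le r/2$. Condition on a regular $S^\circ$. The conditional density $\pi$ of $c$ is proportional to $\exp(-\sqrt N|c|+\mathcal L_{S^\circ}(c))$. By \eqref{eq:score}, $\log\pi$ is $C\sqrt NL^3$-Lipschitz.

Apply Lemma \ref{lem:envelope} to $S^\circ$ and $\varphi_0$. Since $T_cS^\circ=S$, this proves uniqueness. Define
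\begin{equation*}
U^+(\theta,c)=F_{T^+T_cS^\circ}(\theta)+\varphi_1(\theta),\qquad G^+=F_{T^+T_cS^\circ}-F_{T_cS^\circ}.
\end{equation*}
By (R1) and \eqref{eq:fields}, we have $G^+_\theta=o(1)$, $G^+_{\theta\theta}=\Lambda H_1+o(1)$, and $G^+_{\theta c}=\mathcal O(\Lambda)$.

\emph{Step 1: a map that preserves the minimizer.} For $|c|\le r/2$ and $|c'|\le r$, the difference
\begin{equation*}
\Delta=U^+(\cdot,c')-U(\cdot,c)=G(\cdot,c')-G(\cdot,c)+G^+(\cdot,c')+\varphi_1-\varphi_0
\end{equation*}
is a $C^2$ function of $\theta$. By \eqref{eq:twist} and the contraction principle, there is a unique $c'=\Psi(c)$ with $\nabla\Delta(\theta(c))=0$. It satisfies $|c'-c|\le C_1/N$. Hence $\nabla^2\Delta\succeq\Lambda H_1-C_2I$ on $\Theta_N$. For large $N$, neither $C_1$ nor $C_2$ depends on $\Lambda$.

Choose $\Lambda=2C_2+1$ and $t=\sigma\Lambda/N$. By \eqref{eq:fields},
\begin{equation}\label{eq:gain}
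\nabla^2\Delta+tNH_-\succ0 .
\end{equation}
Now write
\begin{equation*}
U^+(\cdot,c')=(1-t)\,U(\cdot,c)+\big[t\,U(\cdot,c)+\Delta\big].
\end{equation*}
The bracket is strictly convex by \eqref{eq:semiconvex} and \eqref{eq:gain}. Its derivatives at $\theta(c)$ in all feasible directions are nonnegative. So $\theta(c)$ minimizes both terms, and it is the unique minimizer of $U^+(\cdot,\Psi(c))$. Thus $\Psi(c)$ determines $\theta(c)$, and then it determines $c$ by \eqref{eq:twist}. Therefore $\Psi$ is injective.

\emph{Step 2: its Jacobian.} At the points given by Lemma \ref{lem:envelope}, differentiating the equation for $\Psi$ yields
\begin{equation*}
D\Psi=\big(G_{\theta c}+G^+_{\theta c}\big)(\theta,c')^{-1}\,\big(I+\nabla^2\Delta\,B\big)\,G_{\theta c}(\theta,c).
\end{equation*}
By \eqref{eq:gain} and Lemma \ref{lem:envelope}, $B^{1/2}\nabla^2\Delta\,B^{1/2}\succeq-tI$. So the middle factor has determinant at least $(1-t)^p$. By \eqref{eq:twist}, $\det D\Psi\ge1-CL^3/\sqrt N$.

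\emph{Step 3: change of variables.} The change of variables formula holds for an injective map on any measurable set at whose points it is differentiable \cite[3.1.8 and 3.2.5]{federer}. Since $\pi(\Psi(c))\ge e^{-CL^3/\sqrt N}\pi(c)$,
\begin{equation*}
\pi\big\{|c|\le r/2,\ \theta(c)\in A\big\}\le e^{CL^3/\sqrt N}\,\pi\big\{U^+(\cdot,c)\text{ has a unique minimizer, which lies in }A\big\}.
\end{equation*}
Average over $S^\circ$. The event on the right concerns $\theta_{\varphi_1}$ for the sample $T^+S$. Applying \eqref{eq:transport} for $T^+$ completes the proof.
\end{proof}

\subsection{The mean influence of one example}

The error in \eqref{eq:local} exceeds the effect of a single example. The next lemma shows that this error vanishes on average.

\begin{lemma}\label{lem:influence}
Let $b$ be deterministic with $|b|\le C_0$. Let $\varphi$ be a function, possibly depending on $S$, such that $\varphi-b\cdot\theta$ is $N^{-1/4}$-Lipschitz on $\Theta_N$. Let $\theta'$ minimize $F_S$ over $\Theta_N$. Then, uniformly,
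\begin{equation*}
N\,\E[\theta_\varphi-\theta']=-H^{-1}b+o(1).
\end{equation*}
\end{lemma}

\begin{proof}
Fix a unit vector $e$, and put $t=N^{-1/8}$. Suppose $\varphi_1,\varphi_2$ are as in Lemma \ref{lem:local} and $\varphi_1-\varphi_2-te\cdot\theta$ is $CN^{-1/4}$-Lipschitz. Minimality gives $(\varphi_1-\varphi_2)(\theta_{\varphi_1})\le(\varphi_1-\varphi_2)(\theta_{\varphi_2})$. Hence, w.o.p.,
\begin{equation}\label{eq:monotone}
Ne\cdot(\theta_{\varphi_1}-\theta_{\varphi_2})\le CN^{-1/8}\,N|\theta_{\varphi_1}-\theta_{\varphi_2}|=\mathcal O(N^{-1/8}L^2).
\end{equation}
Negligible events do not affect the expectations below, since all minimizers lie in $\Theta_N$. By \eqref{eq:monotone},
\begin{equation*}
N\,\E\,e\cdot(\theta_\varphi-\theta')\le m+o(1),\qquad m:=N\,\E\,e\cdot(\theta_{b-te}-\theta').
\end{equation*}
Let $|\xi|\le CL^3$, and replace $S$ by $T_{\xi/N}S$. By \eqref{eq:twist}, this adds to $F_S$ a function with gradient $\xi+\mathcal O(L^6/\sqrt N)$. The variable defining $m$ is $\mathcal O(L^2)$ w.o.p.\ for both samples. By \eqref{eq:transport}, their laws are within $\mathcal O(L^6/\sqrt N)$ in total variation. So the replacement changes $m$ by $o(1)$. Two applications of \eqref{eq:monotone} now give
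\begin{equation*}
m\le N\,\E\,e\cdot(\theta_{\xi+b-2te}-\theta_{\xi+te})+o(1).
\end{equation*}
Average this over $\xi=l(b-3te)$ for $0\le l<k$, where $k=\lceil L^3\rceil$. The sum telescopes, and \eqref{eq:local} gives
\begin{equation*}
m\le\frac Nk\,\E\,e\cdot(\theta_{k(b-3te)+te}-\theta_{te})+o(1)=-e\cdot H^{-1}b+o(1).
\end{equation*}
Taking $e=\pm e_1,\dots,\pm e_p$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:privacy} and Corollary \ref{cor:erm}}\label{sec:mainproof}

Let $S'\sim P^{N-1}$ and $z\sim P$ be independent. Let $\theta'$ minimize $F_{S'}$, and let $\hat\theta$ minimize $F_{S'}+f(\cdot,z)$. Then $(\hat\theta,z)$ has law $\muin$. Write $\mu'$ for the law of $(\theta',z)$. By Lemma \ref{lem:local}, $v=N(\hat\theta-\theta')$ is $\mathcal O(L^2)$ w.o.p., simultaneously for all $z$. Put $w=L^5$. Below, $\psi$ denotes a measurable function of $(\theta,z)$ with values in $[0,1]$.

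\emph{Step 1: comparison of the laws.} Fix $z$, and let $\theta^{(j)}$ minimize $F_{S'}+f_j(\cdot,z)$. This minimizer is unique w.o.p. If branch $j$ is active at $\theta^{(j)}$, then $\hat\theta=\theta^{(j)}$, because $f\ge f_j$ everywhere. Partition $\Theta_N$ into cells according to the first active branch. Apply Lemma \ref{lem:compare} on each cell with $\varphi_0=0$ and $\varphi_1=f_j(\cdot,z)$. Summing over cells and integrating over $z$ gives
\begin{equation}\label{eq:dominate}
\mu'(\psi)\le e^{\varepsilon_0}\muin(\psi)+\negl\qquad\text{for all }\psi .
\end{equation}
Conversely, suppose that $j$ is active at $\hat\theta$ and $\gamma(\hat\theta,z)>w/N$. Since $|\theta^{(j)}-\hat\theta|\le CL^2/N$ w.o.p., branch $j$ is also active at $\theta^{(j)}$. So again $\hat\theta=\theta^{(j)}$. Exchanging $\varphi_0$ and $\varphi_1$ gives
\begin{equation}\label{eq:offband}
\muin(\psi)\le e^{\varepsilon_0}\mu'(\psi)+\negl\qquad\text{if }\psi=0\text{ on }\{\gamma\le w/N\}.
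\end{equation}

\emph{Step 2: the mass of the band.} Let $\chi:\R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\Phi=\chi(N\gamma/w)$. By \eqref{eq:tube}, $\E_z\Phi(\theta,z)\le Cw/N$ for every $\theta\in\Theta_N$. We claim that
\begin{equation}\label{eq:band}
N\big(\muin(\Phi)-\mu'(\Phi)\big)=N\,\E\big[\Phi(\hat\theta,z)-\Phi(\theta',z)\big]\to\kappa .
\end{equation}
Let $A_{ij}$ be the event that, at $(\theta',z)$, we have $|g_{ij}|\le3w/N$ and every other branch is at least $w/N$ below both $f_i$ and $f_j$. These events are disjoint. Outside their union, w.o.p., either both values of $\Phi$ vanish or three branches are within $4w/N$ of $f(\theta',z)$. By \eqref{eq:tube}, the latter case contributes $\mathcal O(w^2/N)$ to \eqref{eq:band}.

On $A_{ij}$, use the coordinates \eqref{eq:coord} at $\theta'$, and write $g_{ij}(\theta',z)=w\tau/N$. Then $|z-s|\le CL^3/\sqrt N$, and Taylor's formula gives
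\begin{equation*}
\Phi(\hat\theta,z)-\Phi(\theta',z)=\frac1w\,\chi'(\tau)\,a_{ij}(s)\cdot v+\mathcal O(L^4/w^2).
\end{equation*}
Since $\Prob(A_{ij})\le Cw/N$, the remainder contributes $\mathcal O(L^4/w)=o(1)$. The density error in \eqref{eq:coord} contributes $\mathcal O(L^5/\sqrt N)$. The points $s$ where the best remaining branch is within $N^{-1/4}$ of $f_i(\theta^*,s)$ contribute $\mathcal O(N^{-1/4}L^2)$. For all other $s$ with $q(s)>0$, and $|\tau|\le3$, the event $A_{ij}$ holds exactly when $s\in\Gamma_{ij}$. Let $\Gamma'_{ij}$ be the set of these remaining points of $\Gamma_{ij}$. The contribution of $A_{ij}$ is then
\begin{equation*}
\int_{\Gamma'_{ij}}\int\chi'(\tau)\,a_{ij}(s)\cdot\E_{S'}[v(s,\tau)]\,d\tau\,\nu_{ij}(ds)+o(1).
\end{equation*}
Here $s$ and $\tau$ are held fixed, so the example $z$ depends on $S'$.

For $\tau\in[1,2]$, branch $i$ is active throughout the ball of radius $CL^2/N$ around $\theta'$. So w.o.p.\ $\hat\theta$ minimizes $F_{S'}+f_i(\cdot,z)$. On $\Theta_N$, the gradient of $f_i(\cdot,z)$ is $\nabla f_i(\theta^*,s)+\mathcal O(L^3/\sqrt N)$. Lemma \ref{lem:influence} gives
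\begin{equation*}
\E_{S'}[v(s,\tau)]=-H^{-1}\nabla f_i(\theta^*,s)+o(1).
\end{equation*}
For $\tau\in[-2,-1]$, the same holds with $f_j$. The integrals of $\chi'$ over these two intervals are $-1$ and $1$. Hence the contribution of $A_{ij}$ tends to $\int_{\Gamma_{ij}}H^{-1}[a_{ij}]\,d\nu_{ij}$. Summing over pairs proves \eqref{eq:band}.

\emph{Step 3: upper bound.} Applying \eqref{eq:dominate} to $(1-\psi)\Phi$ gives
\begin{align*}
\muin(\psi\Phi)&\le\muin(\Phi)-e^{-\varepsilon_0}\mu'((1-\psi)\Phi)+\negl\\
&\le\mu'(\psi\Phi)+\varepsilon_0\mu'(\Phi)+\frac{\kappa+o(1)}N .
\end{align*}
The middle term is $o(1/N)$. Adding \eqref{eq:offband} for $\psi(1-\Phi)$, we obtain
\begin{equation}\label{eq:upper}
\muin(\psi)\le e^{\varepsilon_0}\mu'(\psi)+\frac{\kappa+o(1)}N\qquad\text{for all }\psi .
\end{equation}
Applying \eqref{eq:dominate} and \eqref{eq:upper} to the function $\theta\mapsto\E_z\psi(\theta,z)$ shows that both also hold with $\muout$ in place of $\muin$. Chaining these inequalities in either order gives $\delta_N(2\varepsilon_0)\le(\kappa+o(1))/N$. Since $2\varepsilon_0\le L^4/\sqrt N$, the upper bound follows.

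If $\mathcal U=\{0\}$, we can take $J=1$. Then \eqref{eq:offband} holds for all $\psi$ and replaces \eqref{eq:upper}. This proves Corollary \ref{cor:erm}.

\emph{Step 4: lower bound.} By \eqref{eq:dominate}, the laws of $\hat\theta$ and $\theta'$ are within $\varepsilon_0+\negl$ in total variation. Since $\E_z\Phi\le Cw/N$, we get $\muout(\Phi)=\mu'(\Phi)+o(1/N)$. For $\varepsilon\le L^{-6}$,
\begin{equation*}
\delta_N(\varepsilon)\ge\muin(\Phi)-e^\varepsilon\muout(\Phi)\ge\frac{\kappa-o(1)-C\varepsilon w}{N}=\frac{\kappa-o(1)}N .
\end{equation*}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ties}}

The false positive rate is zero by \eqref{eq:tube}. The tuples $(\theta,z_1,\dots,z_{p+1})$ with $\theta\in\Theta_0$ and every $z_i\in\operatorname{supp}P$ tied lie in finitely many manifolds of dimension $p+(p+1)(d-1)<(p+1)d$. Their projections onto $(z_1,\dots,z_{p+1})$ are null. Hence $X_N\le p$ almost surely.

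Let $k(S)$ be the sum, over the examples, of the number of active branches at $\hat\theta$ minus one. Removing one example moves $\hat\theta$ by $\mathcal O(L^2/N)$ w.o.p. So by \eqref{eq:tube}, the expected number of examples with three or more active branches is $\mathcal O(L^4/N)$. It therefore suffices to prove $\E\min\{k(S),p\}\ge\kappa_0-o(1)$.

By \eqref{eq:transport}, we may replace $S$ by $T_cS$, where $c$ is independent and uniform on the centered cube $\mathcal C$ of side $N^{-3/4}$. Fix a regular $S$ for which Lemma \ref{lem:local} holds. Use the notation of Lemma \ref{lem:envelope} with $\varphi=0$, and fix a matrix $M\succ0$ with $M\succ H_0$.

\emph{Step 1: few ties force a large response.} Let $c$ be a point given by Lemma \ref{lem:envelope}, and put $k=k(T_cS)$. The minimizer $\theta=\theta(c)$ is interior, by Lemma \ref{lem:local} and \eqref{eq:twist}. Let $E$ be the space of directions along which, for each example, all active branches have the same derivative. Then $\dim E\ge p-k$.

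Along $E$, the function $U(\cdot,c)$ is differentiable at $\theta$, and its derivative is zero. By (R2), as $u\to0$ in $E$ with $N$ fixed,
\begin{equation*}
U(\theta+u,c)\le U(\theta,c)+\tfrac N2H_+[u]+o(|u|^2).
\end{equation*}
Expand $W(c+e)\le U(\theta+u,c+e)$ to second order, and put $\xi=G_{\theta c}e$. This gives
\begin{equation*}
B[\xi]\ge-2u\cdot\xi-NH_+[u]\qquad(\xi\in\R^p,\ u\in E).
\end{equation*}
The right side must be bounded above in $u$, so $H_+$ is positive definite on $E$. Let $(u_l)$ be an $H_+$-orthonormal basis of $E$. Maximizing over $u$ gives $NB\succeq\sum_lu_lu_l^\top$. Since $M\succeq H_+$ for large $N$,
\begin{equation}\label{eq:dof}
N\tr(MB)\ge\sum_lM[u_l]\ge\dim E\ge p-\min\{k,p\}.
\end{equation}

\emph{Step 2: the average response is bounded.} Define
\begin{equation*}
Y(c)=\frac{G(\theta^*,c)-W(c)}N+\frac{C_3L^3}{\sqrt N}|c|^2 .
\end{equation*}
On $\Theta_N$, we have $|G_{cc}(\theta,c)-G_{cc}(\theta^*,c)|\le C\sqrt NL^3$. So for a large constant $C_3$, the function $Y$ is a maximum of convex functions. Lemma \ref{lem:envelope} and \eqref{eq:twist} give, almost everywhere,
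\begin{equation*}
\tr(MD^2Y)\ge\frac1N\tr\big(MG_{\theta c}^\top BG_{\theta c}\big)\ge(1-o(1))\,N\tr(MB).
\end{equation*}
By \eqref{eq:twist} and \eqref{eq:local}, uniformly almost everywhere on $\mathcal C$,
\begin{equation*}
DY(c)=\theta^*-\theta(c)+\mathcal O(L^6/N)=\theta^*-\theta(0)+H^{-1}c+o(N^{-3/4}).
\end{equation*}
The distributional Hessian of a convex function dominates its pointwise Hessian. So for every smooth cutoff $0\le\zeta\le1$ supported in $\mathcal C$,
\begin{equation*}
\int\zeta\,\tr(MD^2Y)\le-\int D\zeta\cdot M\,DY\le\tr(MH^{-1})\operatorname{vol}(\mathcal C)+o(N^{-3/4})\int|D\zeta| .
\end{equation*}
Let $\zeta$ increase to one, keeping $\int|D\zeta|\le CN^{3/4}\operatorname{vol}(\mathcal C)$. It follows that $\E_c\,N\tr(MB)\le\tr(MH^{-1})+o(1)$.

\emph{Step 3: choice of $M$.} By \eqref{eq:dof}, $\liminf\E X_N\ge p-\tr(MH^{-1})$. Take
\begin{equation*}
M=H^{1/2}\big(I-H^{-1/2}KH^{-1/2}\big)_+H^{1/2}+\eta I,
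\end{equation*}
where $(\cdot)_+$ is the positive part and $\eta>0$. Letting $\eta\to0$ gives the bound $p-\sum_j(1-\lambda_j)_+=\kappa_0$. The true positive rate of the tie test is $\E X_N/N$, which gives the bound on $\delta_N$. \qed

\subsection{Proofs of Corollary \ref{cor:approx} and Proposition \ref{prop:reg}}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Fix $\eta>0$. Accept $(\theta,z)$ if $\theta\in\Theta_0$ and $\gamma(\theta,z)\le\eta/N$. By \eqref{eq:tube}, the false positive rate is at most $C\eta/N$. The gap is Lipschitz in $\theta$. So with probability tending to one, every example tied at $\hat\theta$ is accepted at $\mathcal A(S)$. Since $X_N\le p$, the true positive rate is at least $(\kappa_0-o(1))/N$. Hence $\delta'\ge\kappa_0-Ce^\varepsilon\eta$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
For $\theta$ near $\theta_0$ and small $\rho$, the map $u\mapsto(h_\theta(x+\rho u)-h_\theta(x))/\rho$ is a small smooth perturbation of a nonzero linear function. On the unit ball, it has a unique maximizer and a unique minimizer, both nondegenerate points of the sphere. By the implicit function theorem, the extreme values $h^\pm$ of $h_\theta$ over the attack ball are smooth. They satisfy $h^\pm=h\pm\rho|\nabla_xh|+\mathcal O(\rho^2)$, and this expansion can be differentiated.

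The adversarial loss has the two branches $\frac12(y-h^\mp)^2$. Their difference is $g=2\omega(y-\bar h)$, where $\bar h=(h^++h^-)/2$ and $\omega=(h^+-h^-)/2>0$. Since $\partial_yg\ne0$, Assumption \ref{as:branch} holds. On the tie surface $y=\bar h$, we have $a=-2\omega\nabla\bar h$ and $d\nu=q(x,\bar h)\,dx/(2\omega)$. Therefore
\begin{equation*}
K=2\,\E_x\big[\omega\,q_e(\bar h-h_{\theta_0})\,\nabla\bar h\,\nabla\bar h^\top\big].
\end{equation*}
The proof of Lemma \ref{lem:hessian} does not use minimality, so it applies at every $\theta$ near $\theta_0$. It gives $\nabla^2\mathcal R(\theta)=\Sigma+\mathcal O(|\theta-\theta_0|+\rho)$. As $\rho\to0$, the adversarial risk converges uniformly to the ordinary risk. So for small $\rho$ its minimizer $\theta^*$ is unique, and $\theta^*\to\theta_0$. Both $H_0$ and $H$ tend to $\Sigma$. Assumption \ref{as:nondeg}(b) was checked in Section \ref{sec:when}. Substituting into $\tr(H^{-1}K)$ gives the formula.
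\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper determines the membership privacy of the exact solution of adversarial training. For small $\varepsilon$, the optimal $\delta$ is asymptotically $\kappa/N$, where $\kappa$ is the tie intensity. At least $\kappa_0/N$ of this comes from exact ties, which certify membership. Ordinary training with a smooth loss has no such term.

The results are asymptotic, with $p$ fixed. The assumptions exclude ReLU activations and degenerate inner maximizers. The upper bound concerns an attacker who does not know the other training examples, so it is not a differential privacy guarantee. Finally, when $H_0$ has a negative eigenvalue and $\varepsilon>0$ is fixed, we show only that $N\delta_N(\varepsilon)$ lies asymptotically between $\kappa_0$ and $\kappa$. Its exact dependence on $\varepsilon$ in that case remains open.

\end{document}
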